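# Agnostic Learning of Low-Degree Polynomials from a Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

The Goldreich–Levin algorithm uses queries to find the parity that best fits an arbitrary Boolean function. Extensions to polynomials over $\mathbb F_2$ are known for degree two and, with a weaker guarantee, for degree three. These extensions also choose their own inputs. We show that every constant degree can be handled without choosing any input. For every fixed $d$ and $\varepsilon>0$, a polynomial-time learner that watches a labelled random walk on the hypercube can output a polynomial of degree at most $d$ whose error is within $\varepsilon$ of the best possible. The target function is arbitrary. To our knowledge, this guarantee is new for $d\ge3$ even with membership queries. The learner decodes statistics of the walk on small overlapping blocks of coordinates and glues the results into global polynomials. The exponent in the running time depends on $d$ and $\varepsilon$ and is not explicit.

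## 1 Introduction

Watch people use a stairwell with two switches and one lamp. You will soon work out the wiring without touching anything, because each person moves one switch and you see what it does. Now picture a panel of a thousand switches, wired so that groups of five interact, and a faulty lamp that disobeys the wiring on 45% of the settings. An adversary has chosen those settings, so any effect you observe may be misleading. This leads to our question: if the input changes one bit at a time, can a passive observer efficiently find the low-degree rule that best explains the output?

This is proper agnostic learning of polynomials over $\mathbb F_2$. With independent examples, even degree one contains learning parity with noise, which is believed to be hard. With queries, degree one was solved by Goldreich and Levin (1989), and list decoding handles degree $d$ while the error is below $2^{-d}$ (Gopalan et al., 2008). At larger error, exponentially many polynomials can fit equally well. Algorithms for this regime have been developed one degree at a time (Tulsiani and Wolf, 2014; Kim et al., 2023), leaving general degree open.

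A random walk adds a second difficulty. The query algorithms examine the target on parallelepipeds with dense edge directions, and a walk of polynomial length almost never visits one. Our contributions are the following.

- We show that if the target correlates with a polynomial of degree $d$, then short stretches of the walk suffice to construct a correlated polynomial of bounded degree.
- From this we build an explicit surrogate that has nearly the same correlation as the target with every polynomial of degree $d$.
- We show how to find a nearly best polynomial of degree $d$ for such a surrogate.
- Together these give a proper learner with error $\mathsf{opt}+\varepsilon$ that runs in polynomial time for every fixed $d$ and $\varepsilon$.

## 2 Related works

Learning from a walk on the hypercube was studied by Bartlett et al. (2002). Bshouty et al. (2005) showed that DNF formulas are learnable in this model. Roch (2007) implemented the Goldreich–Levin algorithm when coordinates are updated in a fixed cyclic order. The closest passive result is the weak parity learner of Jackson and Wimmer (2014), which is quasi-polynomial in general and polynomial at fixed accuracy. It addresses the case $d=1$ of our problem.

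With queries, Tulsiani and Wolf (2014) find a quadratic with nontrivial correlation. Briët and Castro-Silva (2025) find one with nearly optimal correlation, and Arunachalam et al. (2026) give a polynomial-time quadratic Goldreich–Levin algorithm. Kim et al. (2023) obtain nontrivial correlation for cubics. For general degree, Hatami and Lovett (2013) estimate the optimal error without finding a polynomial. Bhattacharyya (2014) and Bhattacharyya et al. (2015) give decomposition and decoding algorithms when the input is itself a polynomial of bounded degree. These are the nearest relatives of our Theorem 3.

Our analysis builds on Tao and Ziegler (2010). They approximate a polynomial from the structure theorem of Bergelson et al. (2010) by a function of finitely many translates, and then correct it with a low-degree test. Their translates are dense. With queries, their argument implicitly gives a weak learner whose hypothesis has larger degree. Jamneshan et al. (2023) show that over $\mathbb F_2$ such a local construction cannot always reach the sharp degree. We work with sparse translates, and we recover the degree by a separate search based on the restriction theorem of Blatter et al. (2022). Our boosting step is that of Trevisan et al. (2009).

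## 3 Polynomial recovery under single-bit changes

**Data generation process.** The target is an arbitrary function $f:\mathbb F_2^n\to[-1,1]$, with $n\ge2$.

**Assumption 1.** The point $x_0$ is uniform, and $x_{t+1}$ is obtained by flipping a uniformly random coordinate of $x_t$. The learner sees the pairs $(x_t,Y_t)$. Given the walk, the labels $Y_t\in\{\pm1\}$ are independent with means $f(x_t)$.

In the panel example, $x_t$ is the setting of the switches and $Y_t$ is the state of the lamp. Taking $f$ to be $\pm1$-valued gives persistent adversarial faults.

**Learning objective.** Polynomials are multilinear and over $\mathbb F_2$ unless stated otherwise. Write $\chi_P=(-1)^P$ and $\langle f,g\rangle=\mathbb E_x f(x)g(x)$ for uniform $x$. Define

$$\mathsf{err}(q)=\frac{1-\langle f,\chi_q\rangle}{2},\qquad \mathsf{opt}_d=\min_{\deg q\le d}\mathsf{err}(q).$$

The learner must output the coefficients of a polynomial of degree at most $d$ with error at most $\mathsf{opt}_d+\varepsilon$. For a block of coordinates $S$, we write $V_S$ for the space of vectors supported on $S$.

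### 3.1 Local statistics

We first describe what the learner extracts from the walk.

**Definition 1.** A *local statistic of order $r$* is a number

$$\mathbb E_x\Big[\chi_P(x)\prod_{i=1}^t f(x+y_i)\Big],$$

where $t\le r$, $\deg P\le r$, and every $y_i$ has Hamming weight at most $r$. A *valid answer* for it is a multiple of $1/(2n)$ in $[-1,1]$ that is within $1/n$ of its value.

**Proposition 1.** Fix $r$. Under Assumption 1, a valid answer for any local statistic of order $r$ can be computed with probability $1-\delta$ in time polynomial in $n$ and $\log(1/\delta)$. The same holds for labels in $[-1,1]$.

The observer waits until the passers-by happen to perform the required flips. This and all other statements are proved in the Appendix (Section 5.2).

#### 3.1.1 Hypotheses of larger degree

**Theorem 1.** For every $d$ and $\varepsilon>0$, there are an integer $J$ and a deterministic polynomial-time algorithm with the following property. For $n\ge J$, given valid answers for local statistics of bounded order, it outputs a list of polynomials of degree at most $J$. If $|\langle f,\chi_q\rangle|\ge\varepsilon$ for some $q$ of degree at most $d$, then $|\langle f,\chi_P\rangle|\ge1/J$ for some $P$ in the list.

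To see the idea, suppose the switches interact in pairs, and let $B$ be the bilinear form of $q$. The statistic

$$H(y,y')=\mathbb E_x\, f(x)f(x+y)f(x+y')f(x+y+y')$$

correlates with $\chi_B$ on $V_S\times V_S$ for every block $S$. We find one rule, reading $H$ at a few translates, that is close to a polynomial on every small block containing a fixed core. Blocks that differ in one coordinate share a constant fraction of their points, so their polynomials agree. Gluing them gives a global substitute for $B$. We use it to cancel the dependence of $f(x)f(x+y)$ on $x$, and repeat the argument to reach $q$.

**Definition 2.** A *surrogate of complexity $J$* is an explicitly given function $g=\Theta(P_1,\dots,P_m)$, where $m\le J^2$, each $P_i$ has degree at most $J$, and the values of $\Theta$ are multiples of $1/J$ in $[-1,1]$.

**Theorem 2.** For every $d$ and $\varepsilon>0$ there is a $J$ such that the following holds under Assumption 1 for $n\ge J$. In time polynomial in $n$ and $\log(1/\delta)$, one can find with probability $1-\delta$ a surrogate $g$ of complexity $J$ such that $|\langle f-g,\chi_q\rangle|\le\varepsilon$ for all $q$ of degree at most $d$.

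The observer now owns a replica of the panel that can be evaluated at any setting. It gives every candidate wiring almost the same score as the real panel does.

#### 3.1.2 Hypotheses of the target degree

It remains to optimize against the replica, which needs no further data.

**Theorem 3.** For every $d$, $J$ and $\varepsilon>0$, there is a deterministic polynomial-time algorithm that takes a surrogate $g$ of complexity $J$ and outputs $\hat q$ of degree at most $d$ with

$$\langle g,\chi_{\hat q}\rangle\ge\max_{\deg q\le d}\langle g,\chi_q\rangle-2\varepsilon.$$

Combining the last two theorems gives our main result.

**Theorem 4.** For every $d$ and $\varepsilon>0$, there is an algorithm that runs in time polynomial in $n$ and $\log(1/\delta)$ and, under Assumption 1, outputs with probability $1-\delta$ a polynomial $\hat q$ with

$$\deg\hat q\le d,\qquad \mathsf{err}(\hat q)\le\mathsf{opt}_d+\varepsilon.$$

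The same holds if the walk is replaced by membership queries within constant Hamming distance of uniform examples.

The second access model is the local query model of Awasthi et al. (2013). In particular, the theorem holds with unrestricted membership queries.

## 4 Discussion and limitations

Theorem 4 settles polynomial-time learnability at every constant degree and accuracy. The proof uses compactness, so it shows that an algorithm exists for each pair $(d,\varepsilon)$ without bounding the exponent. The algorithm is not practical, and we report no experiments. We do not obtain polynomial dependence on $1/\varepsilon$, and in degrees at most three the query algorithms of Section 2 have far better quantitative bounds for the guarantees they provide. Effective exponents and non-uniform input distributions remain open.

## 5 Appendix

Section 5.1 states the results we use from the literature, and Section 5.2 contains the proofs.

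### 5.1 Known results

No constant below depends on the number of variables. For $\omega\in\{0,1\}^{D+1}$ and vectors $y_1,\dots,y_{D+1}$, write $\omega\cdot y=\sum_i\omega_iy_i$, and put $\Delta_D\varphi(z,y)=\prod_\omega\varphi(z+\omega\cdot y)$.

**Fact 1** (Kaufman and Lovett, 2008). For all $D\ge1$ and $\eta>0$ there is a $c$ such that every $P$ with $\deg P\le D$ and $|\mathbb E\chi_P|\ge\eta$ is a function of at most $c$ polynomials of degree at most $D-1$.

**Fact 2** (Chattopadhyay et al., 2020). For all $D$ and $\eta>0$ there is an $s$ such that every $P$ with $\deg P\le D$ has a block $S$ of size at most $s$ with
$$\mathbb E_z\big(\mathbb E_{b\in V_S}\chi_P(z+b)-\mathbb E\chi_P\big)^2\le\eta.$$

**Fact 3** (Alon et al., 2005). For all $D$ and $\rho>0$ there is an $\eta>0$ such that every $\sigma:\mathbb F_2^m\to\{\pm1\}$ with $\mathbb E\Delta_D\sigma\ge1-\eta$ satisfies $\mathbb E|\sigma-\chi_P|\le\rho$ for some $P$ of degree at most $D$.

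**Fact 4** (Zorin-Kranich, 2016, extending Walsh, 2012). Let $T_1,\dots,T_r$ be commuting measure-preserving actions of a countable abelian group on a probability space, and let $u_1,\dots,u_r$ be bounded measurable functions. The averages of $h\mapsto\int\prod_i u_i\circ T_i^h$ converge along every Følner sequence.

For the next fact, consider an ergodic measure-preserving action $T$ of a countably infinite $\mathbb F_2$-vector space on a standard probability space. A *phase polynomial* of degree at most $C$ is a measurable function of modulus one that becomes $1$ almost everywhere after any $C+1$ operations $u\mapsto\bar u\,(u\circ T^y)$. The Gowers–Host–Kra seminorm $\|u\|_{U^s}$, for $s\ge1$, has three standard properties. It is at least $|\int u|$. It is unchanged on lifting $u$ to an ergodic extension. It is also unchanged on multiplying $u$ by a phase polynomial of degree less than $s$.

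**Fact 5** (Bergelson et al., 2010). For every $s$ there is a $C$ such that, in any such system, a bounded function orthogonal to all phase polynomials of degree at most $C$ has $U^s$ seminorm zero.

**Fact 6** (Blatter et al., 2022, general restriction theorem, in dual form). Let $\mathcal P$ be a contravariant functor on finite-dimensional $\mathbb F_2$-spaces. Suppose the entries of the pullback $\mathcal P(\lambda)$ are polynomials of bounded degree in the entries of the linear map $\lambda$. Then every infinite sequence $A_i\in\mathcal P(W_i)$ has indices $i<j$ such that $A_i$ is a pullback of $A_j$.

### 5.2 Proofs

#### Proof of Proposition 1

Waiting a $\mathrm{Binomial}(L,1/2)$ number of steps simulates $L$ resamplings of random coordinates. From any position, this gives a point $x$ within total variation $ne^{-L/n}$ of uniform.

Fix a sequence $w$ of flips that does the following for each $i$ in turn: move from $x$ to $x+y_i$, flip the first coordinate twice, and return to $x$. Then $|w|\le r(2r+2)$. If the next flips of the walk equal $w$, record $n^{|w|}\chi_P(x)$ times the product of the labels seen just after the double flips. Otherwise record zero.

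These labels are read at distinct times, so the record is unbiased when $x$ is uniform. Its magnitude is at most $n^{|w|}$. Repeat with $L$ a sufficiently large polynomial, apply Hoeffding's inequality, and round. ∎

#### A block on which every coset is typical

**Lemma 1.** For all $D$, $m$ and $\eta>0$ there is an $s$ with the following property. If $u$ is a $[-1,1]$-valued function of $m$ polynomials of degree at most $D$, then some block $S$ of size at most $s$ satisfies

$$|\mathbb E_{b\in V_S}u(z+b)-\mathbb Eu|\le\eta\quad\text{for every }z.$$

Every superset of $S$ satisfies the same bound.

*Proof.* The last claim follows by averaging over cosets. We induct on $D$, the case $D=0$ being trivial. The Fourier expansion of the outer function writes $u$ as a combination of $2^m$ functions $\chi_P$ with coefficients in $[-1,1]$. By taking a union of blocks, it suffices to treat $u=\chi_P$.

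If $|\mathbb E\chi_P|\ge\eta/4$, apply Fact 1 and the induction hypothesis. Otherwise put $a_S(z)=\mathbb E_{b\in V_S}\chi_P(z+b)$. Fact 2 gives a bounded block $S_1$ with $\mathbb E a_{S_1}^2\le\eta^2/8$. The function

$$a_{S_1}(z)^2=\mathbb E_{b,b'\in V_{S_1}}(-1)^{P(z+b)+P(z+b')}$$

depends on boundedly many polynomials of degree at most $D-1$. By induction, there is a bounded $S\supseteq S_1$ such that its average on every coset of $V_S$ is at most $\eta^2/4$. Jensen's inequality gives $|a_S|\le\eta/2$ everywhere, so $|a_S-\mathbb E\chi_P|\le\eta$. ∎

#### Proof of Theorem 1

**Step 1: passing to a limit.** A *program* is a deterministic algorithm with an associated integer $r$. It receives $n$ and $r$ coordinates in $[n]$, called its parameters. It requests local statistics of order at most $r$ and is stopped after $n^r$ steps. There are countably many programs, and we fix an enumeration.

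Our algorithm runs the first $J$ programs with all possible parameters. It keeps the outputs that are polynomials in $n$ variables of degree at most $J$.

Suppose that no $J$ works. Then for each $j$ there are $n_j\ge j$, a function $f_j$, and a polynomial $q_j$ of degree at most $d$ with $|\langle f_j,\chi_{q_j}\rangle|\ge\varepsilon$, on which the choice $J=j$ fails for some valid answers. Fix a nonprincipal ultrafilter on the indices $j$. The phrase "most $j$" and all limits in $j$ refer to it. We use the following objects.

- $X$ is the ultraproduct of the groups $\mathbb F_2^{n_j}$. Each power $X^m$ carries its translation-invariant Loeb probability measure. A uniformly bounded sequence of functions $u_j$ defines a measurable function $u$ with $\int u=\lim_j\mathbb Eu_j$. In this way the $f_j$ define $f$.
- A *limit polynomial* $Q$ on $X^m$ is a sequence of polynomials of bounded degree, with sequences identified if they agree for most $j$. Put $\operatorname{bias}Q=\int\chi_Q$. The $q_j$ define $q$, and $\int f\chi_q\ne0$.
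- A *limit coordinate* is an element of the ultraproduct of the sets $[n_j]$. For a set $S$ of limit coordinates, $V_S\subseteq X$ consists of the finite sums of the corresponding unit vectors. A *block* is now a finite set of limit coordinates, and $\Gamma$ is the union of the $V_S$ over all blocks.

A limit polynomial $(P_j)$ is *computable* if there is one program that, for most $j$ and with suitable parameters, outputs $P_j$ for every sequence of valid answers about $f_j$. Sums of computable polynomials are computable. So are the polynomials obtained by replacing arguments with sums of arguments and fixed elements of $\Gamma$, since an element of $\Gamma$ is specified by finitely many parameters.

It suffices to find a computable $P$ with $\int f\chi_P\ne0$. For most $j$, the polynomial $P_j$ then lies in the $j$th list and has correlation at least $1/j$ in absolute value, which is a contradiction.

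Lemma 1 passes to the limit. For every limit polynomial $Q$ on $X^m$ and every $\eta>0$, there is a block $S$ such that

$$|\mathbb E_{b\in V_S^m}\chi_Q(z+b)-\operatorname{bias}Q|\le\eta\quad\text{for all }z\in X^m, \tag{1}$$

and the same holds for all larger blocks.

**Step 2: averages over sparse directions.** A *test* with $k\ge0$ directions is a function on $X\times\Gamma^k$ of the form

$$F(x,h)=\chi_P(x,h)\prod_{i=1}^t f(x+\ell_i(h)+b_i).$$

Here $t\ge0$, $P$ is a limit polynomial on $X^{k+1}$, each $\ell_i(h)$ is the sum of a subset of $h_1,\dots,h_k$, and $b_i\in\Gamma$. The test is *observable* if $P$ is computable. Its *profile* is $\bar F(h)=\int F(x,h)\,dx$.

Let $\mathcal A_k$ be the real algebra generated by the profiles of all tests with $k$ directions. These algebras are preserved by translations in $\Gamma^k$. Substituting subset sums of $k'$ new directions for the old ones maps $\mathcal A_k$ into $\mathcal A_{k'}$.

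**Lemma 2.** Every $\varphi\in\mathcal A_k$ has a number $M\varphi$ such that, for each $\eta>0$, some block $S$ satisfies

$$|\mathbb E_{h\in V_S^k}\varphi(z+h)-M\varphi|\le\eta\quad\text{for all }z\in\Gamma^k.$$

We say that $S$ *settles* $\varphi$ within $\eta$. All larger blocks then do so too.

*Proof.* We may assume that $\varphi$ is a product of $m$ profiles. It is then an integral over $x\in X^m$ of a factor $\chi_P(x,h)$ times factors $f(x_a+\ell_i(h)+b_i)$. Let $D\ge\deg P$. Derivatives of order $D+1$ annihilate $P$, so for every $y\in(X^k)^{D+1}$,

$$\chi_P(x,h)=\prod_{\omega\ne0}\chi_P(x,h+\omega\cdot y).$$

Substitute this and integrate over $y$ as well. The factor indexed by $\omega$ is obtained from $\chi_P(x,\omega\cdot y)$ by adding $h$ to one $y_a$ with $\omega_a=1$. Thus every factor is a fixed bounded function of $(x,y)$, translated by an amount additive in $h$. Hence $\varphi$ has the form in Fact 4 on every countable subgroup of $\Gamma^k$.

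Let $I_S$ be the smallest closed interval containing all averages of $\varphi$ over cosets of $V_S^k$. These intervals shrink as $S$ grows, so it suffices to show that their lengths have infimum zero. Otherwise we can choose blocks $S_1\subset S_2\subset\cdots$ and points $z_N,z_N'\in V_{S_{N+1}}^k$ such that the averages on $z_N+V_{S_N}^k$ and $z'_N+V_{S_N}^k$ differ by at least a fixed positive amount. Interleaving these cosets gives a Følner sequence in $\bigcup_NV_{S_N}^k$ along which the averages diverge. This contradicts Fact 4. ∎

The functional $M$ is linear, positive and translation-invariant, and $M1=1$. For a test $F$, put $\Lambda(F)=M\bar F$. By (1), $\Lambda(\chi_Q)=\operatorname{bias}Q$.

**Lemma 3.** Let $F$ be a test with $\Lambda(F)\ne0$, and let $E$ be a limit polynomial on $X^{k+1}$ with nonzero bias. Then $\Lambda(F\chi_{E(\cdot+b)})\ne0$ for some $b\in\Gamma^{k+1}$.

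*Proof.* By (1), the average of this quantity over $b\in V_S^{k+1}$ can be made arbitrarily close to $\Lambda(F)\operatorname{bias}E$. ∎

**Step 3: gluing over overlapping blocks.**

**Lemma 4.** Let $H$ be the profile of an observable test with $k$ directions. Let $Q$ be a limit polynomial on $X^k$ with $M(H\chi_Q)\ne0$. Then $\operatorname{bias}(P+Q)\ne0$ for some computable $P$.

*Proof.* If $Q$ is constant, take $P=0$. Otherwise $k\ge1$. Let $s=\deg Q+1$, take $C$ from Fact 5, and put $D=C2^C$ and $\Delta=\Delta_D$.

*(a) An ergodic system.* For a countably infinite set $S_\infty$ of limit coordinates, put $G=V_{S_\infty}^k$. Let $\mathcal B$ be the countable algebra over $\mathbb Q$ generated by the $G$-translates of $H$ and $\chi_Q$. Choose $S_\infty$ so that, for each $\varphi\in\mathcal B$, both $\varphi$ and $\Delta\varphi$ are settled to any accuracy by blocks inside $S_\infty$. To obtain such a set, repeatedly add the countably many blocks required by the current algebra, and take the union of the stages.

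Let $G$ act by shifts $T$ on $\Omega=([-1,1]\times\{\pm1\})^G$. Define $\iota:\Gamma^k\to\Omega$ by

$$\iota(z)=\big(H(z+b),\chi_Q(z+b)\big)_{b\in G}.$$

By the Stone–Weierstrass and Riesz theorems, there is an invariant probability measure $\mu$ with $\int\Phi\,d\mu=M(\Phi\circ\iota)$ for every real polynomial $\Phi$ in the coordinates of $\Omega$. We regard elements of $\mathcal B$ as functions on $\Omega$.

By the choice of $S_\infty$, the ergodic averages of each element of $\mathcal B$ converge to a constant in $L^2(\mu)$. These functions are dense, so $\mu$ is ergodic. Let $\Omega'=[-1,1]^G$ be the factor generated by $H$.

*(b) A polynomial that depends only on $H$.* Let $H_1$ be the conditional expectation of $H$ given the phase polynomials on $\Omega'$ of degree at most $C$. By Fact 5, $\|H-H_1\|_{U^s}=0$. On $\Omega$, the function $\chi_Q$ is a phase polynomial of degree less than $s$. Therefore

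$$\Big|\int(H-H_1)\chi_Q\,d\mu\Big|\le\|(H-H_1)\chi_Q\|_{U^s}=0.$$

The phase polynomials of degree at most $C$ form a group closed under conjugation, so $H_1$ lies in their closed linear span. Hence one of them, say $\psi_0$, has $\int\psi_0\chi_Q\,d\mu\ne0$.

In the integer group ring of $G$ we have $(T^y-1)^{C+1}=(-2)^C(T^y-1)$. Thus $\psi_0^{2^C}$ is invariant, and hence constant. After multiplying by a constant, we may write $\psi_0=e^{2\pi iR/2^C}$ with $R$ valued in $\mathbb Z/2^C$. The $\pm1$-valued functions span all functions on $\mathbb Z/2^C$. So for some $\theta:\mathbb Z/2^C\to\mathbb F_2$, the function $\psi=(-1)^{\theta(R)}$ satisfies

$$\alpha:=\int\psi\chi_Q\,d\mu\ne0.$$

We claim that

$$\prod_{\omega\in\{0,1\}^{D+1}}\psi\circ T^{\omega\cdot y}=1\quad\text{almost everywhere, for all }y\in G^{D+1}. \tag{2}$$

At almost every point, Möbius inversion gives $R\circ T^{\omega\cdot y}=\sum_{|I|\le C}c_I\prod_{i\in I}\omega_i$. Any $2^C$ difference operators annihilate $\theta$. Indeed, each is a multiple of $\tau-1$, where $\tau$ is the unit shift, and $(\tau-1)^{2^C}=0$ modulo two. Hence $\theta(\sum_Ic_It_I)$ has degree less than $2^C$ in Boolean variables $t_I$. Substituting $t_I=\prod_{i\in I}\omega_i$ gives degree at most $D$ in $\omega$, and (2) follows.

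*(c) A rule that works on every large block.* Put $\rho=\min\{|\alpha|/4,\,2^{-D-k-2}\}$, and let $\eta\le\rho$ be sufficiently small in terms of $\rho$ and $D$. Since $\psi$ is defined on $\Omega'$, there is a rational polynomial $\varphi$ in finitely many $G$-translates of $H$ with $|\varphi|\le1$ and $\|\varphi-\psi\|_{L^1(\mu)}\le\eta$. Then

$$M(1-\varphi^2)\le2\eta,\qquad |M(\varphi\chi_Q)-\alpha|\le\eta,\qquad M\Delta\varphi\ge1-2^{D+1}\eta. \tag{3}$$

The first two bounds are immediate. For the third, (2) gives $M(\Delta\varphi(\cdot,y))\ge1-2^{D+1}\eta$ for each fixed $y\in G^{D+1}$. Let $S\subset S_\infty$ settle $\Delta\varphi$ within $\xi$. For any block $S'\supseteq S$, the average of $\Delta\varphi$ on $V_{S'}^k\times(V_S^k)^{D+1}$ is within $\xi$ of $M\Delta\varphi$. Let $S'$ grow, and then let $\xi\to0$.

Choose a block $S_0$ that supports the translates in $\varphi$ and settles $1-\varphi^2$, $\varphi\chi_Q$ and $\Delta\varphi$ within $\eta$. Let $S\supseteq S_0$ be any block, not necessarily inside $S_\infty$. Put $\sigma=\operatorname{sign}\varphi$, with $\operatorname{sign}0=1$. Averaging over $V_S^k$, we get from (3) that

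$$\mathbb E|\sigma-\varphi|\le\mathbb E(1-\varphi^2)\le3\eta,\qquad \mathbb E\Delta\sigma\ge1-2^{D+4}\eta.$$

By Fact 3, there is a polynomial $P_S$ on $V_S^k$ of degree at most $D$ with

$$\mathbb E_{V_S^k}|\varphi-\chi_{P_S}|\le\rho. \tag{4}$$

Distinct polynomials $P,P'$ of degree at most $D$ satisfy $\mathbb E|\chi_P-\chi_{P'}|\ge2^{1-D}$. Adding one coordinate $i$ to $S$ multiplies $|V_S^k|$ by $2^k$. So on $V_S^k$, the distance between $\chi_{P_{S\cup\{i\}}}$ and $\chi_{P_S}$ is at most $(2^k+1)\rho<2^{1-D}$, and they coincide. Adding coordinates one at a time shows that $P_{S'}$ restricts to $P_S$ whenever $S_0\subseteq S\subseteq S'$.

*(d) The program.* Its parameters are $S_0$ and the parameters of the observable test. For each monomial of degree at most $D$ in the $kn$ variables, it performs three steps.

1. Form the block $S$ consisting of $S_0$ and the coordinates used by the monomial.
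2. Estimate the table of $\varphi$ on $V_S^k$. Each required value of $H$ is a local statistic of bounded order.
3. Find by exhaustive search the polynomial of degree at most $D$ whose sign function is nearest to this table in $L^1$. Output its coefficient for the monomial.

Call a monomial *good* at index $j$ if one polynomial is within $2\rho$ of its estimated table for all valid answers. Since $4\rho<2^{1-D}$, that polynomial is then always the unique nearest one.

For any sequence of monomials, the blocks in step 1 have bounded size and so define a block $S\supseteq S_0$ of limit coordinates. The tables have bounded size and the errors $1/n_j$ tend to zero. By (4), for most $j$ the monomial is good and step 3 finds $P_S$. It follows that all monomials are good for most $j$, since otherwise we could select a sequence of bad ones.

The program therefore defines a computable polynomial $P$. By the consistency in (c), $P$ restricts to $P_S$ for every block $S\supseteq S_0$. For each such block, (3) and (4) give

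$$|\mathbb E_{V_S^k}\chi_{P+Q}-\alpha|\le\rho+2\eta\le3|\alpha|/4.$$

Applying (1) at $z=0$ yields $|\operatorname{bias}(P+Q)|\ge|\alpha|/4$. ∎

**Step 4: removing the dependence on the base point.** Let $Q(x,h)$ be a limit polynomial on $X^{k+1}$.

- $Q$ is *visible* if $\Lambda(F\chi_Q)\ne0$ for some observable test $F$.
- $Q$ is *matched* by a computable $P$ if $\operatorname{bias}(P+Q)\ne0$.

For $D\ge1$, let $\mathcal L_D$ consist of the polynomials of degree at most $D$ that differ from a matched polynomial by terms of degree less than $D$.

Translates of matched polynomials by elements of $\Gamma^{k+1}$ are matched. Moreover, $\mathcal L_D$ is closed under addition. To see this, let $R,R'$ have degree at most $D$ and be matched by $P,P'$. Apply Lemma 3 to $\chi_{P+R}$ and $P'+R'$. It shows that $R+R'(\cdot+b)$ is matched for some $b$, and this polynomial differs from $R+R'$ in degree less than $D$.

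**Lemma 5.** Every visible $Q$ of degree at most $D$ belongs to $\mathcal L_D$.

*Proof.* Write $Q=Q(0,h)+Q^*$, where $Q^*$ collects the monomials that involve $x$. If $Q^*=0$, the *type* of $Q$ is $(0,0)$. Otherwise it is $(e,t)$, where $e=\deg Q^*$ and $t$ is the largest number of $x$-variables in a monomial of $Q^*$ of degree $e$. These integers are constant for most $j$. We induct on the type in lexicographic order, for all $k$ and $D$ at once.

For type $(0,0)$, Lemma 4 with $H=\bar F$ shows that $Q$ is matched. For any other type, introduce a new direction $y$ and put

$$Q'(x,h,y)=Q(x+y,h)+Q(x,h),\qquad F'(x,h,y)=F(x+y,h)F(x,h).$$

The test $F'$ is observable. With $U=F\chi_Q$, for every $h$ and every block $S$ we have

$$\mathbb E_{y\in V_S}\int U(x+y,h)U(x,h)\,dx=\int\big(\mathbb E_{y\in V_S}U(x+y,h)\big)^2dx\ge\bar U(h)^2.$$

Averaging over $h\in V_S^k$ and letting $S$ grow gives $\Lambda(F'\chi_{Q'})\ge\Lambda(U)^2>0$. So $Q'$ is visible.

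The polynomial $Q'$ has degree at most $e$, and its monomials of degree $e$ contain at most $t-1$ variables of $x$. Its type is thus smaller, and by induction $Q'\in\mathcal L_e$. So $P'+Q'+L$ has nonzero bias for some computable $P'$ and some $L$ of degree less than $e$.

By (1), this bias is approximated by the average over $a\in V_S$ of the bias with the first argument fixed to $a$. Fix an $a\in\Gamma$ for which the latter is nonzero. Then

$$R(x,h):=(Q'+L)(a,h,x)$$

is matched by $P(x,h):=P'(a,h,x)$. We have $Q'(a,h,x)=Q^*(a+x,h)+Q^*(a,h)$, and every monomial of $Q^*$ involves its first argument. Hence $R$ equals $Q^*$ up to terms of degree less than $e$.

Now apply Lemma 3 to $F\chi_Q$ and $P+R$. For some $b\in\Gamma^{k+1}$, the polynomial

$$Q_1=Q+R(\cdot+b)$$

is visible through the observable test $F\chi_{P(\cdot+b)}$. It equals $Q(0,h)$ up to terms of degree less than $e$, so it has smaller type than $Q$. By induction, $Q_1\in\mathcal L_D$. The polynomial $R(\cdot+b)$ is matched and has degree at most $D$, so it also lies in $\mathcal L_D$. Their sum is $Q$. ∎

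**Step 5: conclusion.** Suppose that $\int f\chi_{P_0}\chi_Q\ne0$, where $P_0$ is computable and $Q$ has degree $e\ge1$. Then $Q$ is visible with $k=0$. By Lemma 5, some $R$ with $\deg(Q+R)<e$ is matched by a computable $P$. By Lemma 3, for some $b\in\Gamma$,

$$\int f\,\chi_{P_0+P(\cdot+b)}\,\chi_{Q+R(\cdot+b)}\ne0.$$

Here $P_0+P(\cdot+b)$ is computable and $Q+R(\cdot+b)$ has degree less than $e$. Starting from $P_0=0$ and $Q=q$, at most $d$ such steps make $Q$ constant. This gives the computable polynomial required in Step 1. ∎

#### Proof of Theorem 2

Take $J$ from Theorem 1 with accuracy $\varepsilon/2$, and start from $g=0$. The labels $(Y_t-g(x_t))/2$ have mean function $(f-g)/2$. By Proposition 1, we can therefore run Theorem 1 on $(f-g)/2$.

For each listed $P$, estimate $\langle f-g,\chi_P\rangle$ within $1/(2J)$, using well-separated points of the walk. If no estimate reaches $3/(2J)$ in absolute value, stop. In that case every listed $P$ has $|\langle(f-g)/2,\chi_P\rangle|<1/J$, and Theorem 1 gives the required guarantee.

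Otherwise we have found $P$ and a sign $\sigma$ with $\sigma\langle f-g,\chi_P\rangle\ge1/J$. Replace $g$ by $g+\sigma\chi_P/J$, clipped to $[-1,1]$. Clipping cannot increase the distance to $f$, so $\mathbb E(f-g)^2$ falls by at least $1/J^2$. There are thus at most $J^2$ updates, and $g$ is a surrogate of complexity $J$. A union bound over the polynomially many estimates gives the success probability. ∎

#### Proof of Theorem 3

We may assume that $1/\varepsilon$ is an integer.

**Step 1: an exact condition.** Given a block $S\subseteq[n]$ and a number $\beta$, call $q$ *feasible* if $\deg q\le d$ and the average of $g\chi_q$ on every coset of $V_S$ is at least $\beta$. Every feasible $q$ has $\langle g,\chi_q\rangle\ge\beta$.

Let $q^*$ maximize the correlation with $g$, and apply Lemma 1 to $g\chi_{q^*}$. It shows that $q^*$ is feasible for some $S$ of bounded size and some multiple $\beta$ of $\varepsilon$ with $\beta\ge\langle g,\chi_{q^*}\rangle-2\varepsilon$. We try all blocks of that size or less and all multiples of $\varepsilon$ in $[-2,1]$, and keep a solution with the largest $\beta$. It remains to find a feasible polynomial, when one exists, for fixed $S$ and $\beta$.

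**Step 2: from search to decision.** Order the points of $\mathbb F_2^n$ as binary numbers, and identify each monomial with the indicator vector of its variables. Subsets precede supersets. Hence two polynomials agree at all points $x\le z$ exactly when their coefficients agree at all monomials up to $z$. We can therefore fix the $O(n^d)$ coefficients in order, provided we can answer the following question.

> Given $z$ of weight at most $d$ and $q_0$ of degree at most $d$, does some feasible $q$ agree with $q_0$ at all points $x\le z$?

Let $A=S\cup\operatorname{supp}z$. The elements of $\operatorname{supp}z$ divide the coordinates outside $A$ into consecutive groups $B_0,\dots,B_d$, some possibly empty. The *pattern* of $x$ consists of $x_A$ and the set of $i$ with $x_{B_i}\ne0$.

We have $x>z$ exactly when, for some position $c$ with $x_c=1$ and $z_c=0$, the point $x$ has ones at all more significant positions of $\operatorname{supp}z$. This condition depends only on the pattern. Let $\mathcal D$ be the set of patterns of the points $x\le z$. Setting a group of coordinates to zero preserves membership in $\mathcal D$.

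**Step 3: a property closed under pullback.** For a finite-dimensional space $W$, consider tuples $(P_1,\dots,P_m,q_0)$ of polynomials of degree at most $\max(J,d)$ on $\mathbb F_2^A\times W^{d+1}$. Define patterns as before, with the copies of $W$ as the groups. Call a tuple *solvable* if there is a $q$ of degree at most $d$ such that:

- the average of $\Theta(P_1,\dots,P_m)\chi_q$ on every coset of $V_S\subseteq\mathbb F_2^A$ is at least $\beta$;
- $q=q_0$ at every point whose pattern lies in $\mathcal D$.

Our question is an instance of solvability. Take $W=\mathbb F_2^n$ and compose the given polynomials with the projection of the $i$th copy of $W$ onto $\mathbb F_2^{B_i}$. Solutions transfer in one direction through these projections, and in the other through the corresponding inclusions.

A linear map $\lambda:W'\to W$, applied to every copy, pulls a solvable tuple back to a solvable tuple. Indeed, it does not raise degrees, it maps cosets of $V_S$ onto cosets of $V_S$, and it changes patterns only by setting groups to zero. These tuples and pullbacks form a functor as in Fact 6.

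We claim that there is an $n_0$ such that a tuple is solvable whenever all its pullbacks to $\mathbb F_2^{n_0}$ are solvable. Otherwise we could choose an infinite sequence of unsolvable tuples, each having only solvable pullbacks to the spaces of the earlier ones. This contradicts Fact 6. After relabelling $A$, there are finitely many possibilities for $(A,S,\mathcal D,\Theta,\beta)$, so a single $n_0$ serves them all.

**Step 4: deciding the property.** For a given $\lambda:\mathbb F_2^{n_0}\to W$, solvability of the pullback can be decided by exhaustive search. The answer depends on boundedly many values of the tuple, and each value is a polynomial of bounded degree in the entries of $\lambda$. So the indicator that the pullback is unsolvable is a polynomial in those entries, of degree at most a constant $r$.

A nonzero multilinear polynomial of degree at most $r$ is nonzero at some point of weight at most $r$, namely the indicator vector of a minimal monomial. It therefore suffices to check the maps $\lambda$ with at most $r$ nonzero entries. There are at most $(nn_0+1)^r$ of them. ∎

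#### Proof of Theorem 4

Apply Theorems 2 and 3 with accuracy $\varepsilon/2$. With probability $1-\delta$,

$$\langle f,\chi_{\hat q}\rangle\ge\langle g,\chi_{\hat q}\rangle-\frac\varepsilon2\ge\max_{\deg q\le d}\langle g,\chi_q\rangle-\frac{3\varepsilon}2\ge\max_{\deg q\le d}\langle f,\chi_q\rangle-2\varepsilon.$$

Thus $\mathsf{err}(\hat q)\le\mathsf{opt}_d+\varepsilon$. For the finitely many $n<J$, estimate the error of every polynomial directly.

The data are used only to estimate local statistics of bounded order. These can also be estimated by drawing a uniform $x$ and querying the points $x+y_i$, which proves the statement for local queries. ∎
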